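# Capacity of Discrete-Valued Vector Reconstruction via Convex Optimization: An Iterated-Logarithm Law at High SNR

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we study how much information a discrete-valued vector can carry when it must be reconstructed by convex optimization. The $M\times N$ measurement matrix and the noise are i.i.d. Gaussian, and $M,N\to\infty$ with a fixed ratio $M/N\le1$. The receiver solves $K$ regularized least-squares problems and sees the data only through their solutions, residuals, and residual correlations. The codebook, the convex regularizers, and all other processing are arbitrary. For each fixed $K$, we prove that the largest reliable rate is $\frac12(\log\rho-\log^{(K+1)}\rho-1)+o(1)$ nats per measurement as the signal-to-noise ratio (SNR) $\rho$ grows, where $\log^{(k)}$ is the $k$-fold logarithm. Thus one convex program falls short of the Shannon capacity by about $\frac12\log\log\rho$, and $\log^*\rho+O(1)$ programs are necessary and sufficient for a bounded gap. For $K=1$, we determine the capacity within 4.35 dB at every SNR. We also obtain the optimal high-SNR distortion for a quantized Gaussian source. The proofs use a finite-size comparison that bounds the whole law of a convex estimator by the law of the auxiliary optimizer of the convex Gaussian min-max theorem.**

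***Index Terms*—Discrete-valued vector reconstruction, convex optimization, channel capacity, iterative receivers, convex Gaussian min-max theorem**

## I. Introduction

Detectors for large multiple-input multiple-output and multiuser systems must recover a discrete-valued vector from noisy linear mixtures of its entries. A common approach is to solve a convex problem and quantize its solution. Examples are the box relaxation [2], the sum of absolute values (SOAV) optimization [3], and their combination Box-SOAV [1]. Coded systems may alternate such a problem with a channel decoder [4].

For a given regularizer, the convex Gaussian min-max theorem (CGMT) [5] predicts error rates and empirical distributions [6], [7]. Hayakawa and Hayashi [1] used it to optimize the weights and the final quantizer of Box-SOAV. They also asked about optimizing the discrete-valued vector itself, as in rate-distortion theory, when it represents a continuous source. This leads to a capacity problem. If the codebook, the regularizer, and the quantizer are all designed together, how many nats per measurement can convex reconstruction deliver?

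The closest converse results concern estimation under a given prior. Celentano and Montanari [8] bound the mean-square error of convex penalties, and Tan, Yang, and Rush [9] treat rotationally invariant matrices. Limits of first-order methods are given in [10], and sequences of convex problems are analyzed in [11]. On the coding side, the rates of linear receivers are classical [12]. Successive cancellation [13], [14] and approximate message passing (AMP) with matched codes [15] approach capacity as the number of stages grows. These results do not bound the rate of a receiver with a prescribed number of arbitrary convex stages.

In this paper, we determine that rate at high SNR for square and underdetermined Gaussian systems. The contributions are as follows.

- We find the capacity of $K$ rounds of convex regularized least squares, including its constant term, up to an error that vanishes as the SNR grows. No regularizer, not even the convex hull of the codebook, improves on least squares with successive cancellation in this limit.
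- We prove a strong converse at every SNR. For one round, it has a closed form in terms of the Lambert function.
- We answer the rate-distortion question of [1] at high SNR, for Gaussian sources and vector quantizers.
- We show that the law of the minimizer in the primary problem of CGMT is at most $2\sqrt{\pi m}$ times its law in the auxiliary problem, where $m$ is the number of rows. This holds for every strongly convex regularizer and every measurable event.

The last point is needed because decoding regions have no regularity. Its proof uses the Kac–Rice formula, which was applied to convex estimators in [16]. We also use Gaussian conditioning as in [17], and the link between information and causal estimation due to Duncan [18]. Lemma IV.3 was suggested by the fact that the normalized error of proximal denoising is largest at small noise [19].

Section II defines the model, and Section III states the results. Section IV proves the converse. Section V evaluates the bounds, and Section VI concludes.

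Logarithms are natural, and $(t)_+=\max(t,0)$. We write $\|u\|$ for the Euclidean norm, $\bar u=u/\|u\|$, and $\|u\|_C^2=u^{\mathsf T}Cu$. The density of $\mathcal N(0,C)$ is $\varphi_C$, and $P_{\mathcal V}$ is the orthogonal projection onto $\mathcal V$. The Lambert function $W$ is defined by $W(\rho)e^{W(\rho)}=\rho$. We put $L_0=\rho$ and $L_{k+1}=\log L_k$. The least $k$ with $L_k<1$ is $\log^*\rho$.

## II. Preliminaries

### A. Discrete-Valued Vector Reconstruction

We consider

$$y=Ax+v\in\mathbb R^M,\qquad x\in\mathcal C\subset\mathbb R^N,\qquad \|x\|^2\le\rho M. \tag{1}$$

The entries of $A$ are i.i.d. $\mathcal N(0,1/M)$, and $v\sim\mathcal N(0,I)$ is independent of $A$. The codebook $\mathcal C$ is finite and does not depend on $A$. After rescaling, (1) is the measurement model of [1] with SNR $\rho$. We let $M,N\to\infty$ with $M/N\to\Delta\in(0,1]$, keeping $\rho$ and $K$ fixed.

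### B. Convex Optimization-Based Receivers

**Definition II.1.** A *$K$-round convex receiver* computes, for $k=1,\dots,K$,

$$\hat x_k=\arg\min_{s\in\mathbb R^N}\Big\{\tfrac12\|y-As\|^2+f_k(s)\Big\},\qquad r_k=y-A\hat x_k, \tag{2}$$

and records the output $(\hat x_k,r_k,A^{\mathsf T}r_k)$. Each $f_k$ is proper, lower semicontinuous, and convex. It is chosen as a Borel function of the earlier outputs, with respect to epi-convergence. We require that a minimizer exist almost surely, and we take the one of least norm. The decision is a Borel function of the $K$ outputs with finitely many values.

The definition includes the following methods.

*1) One-shot methods:* The box relaxation, SOAV, and Box-SOAV have $K=1$. They may be followed by debiasing, any quantizer, and any channel decoder.

*2) Iterative methods:* A decoder may update the SOAV weights or fix decoded symbols between rounds.

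*3) Linear and first-order methods:* A quadratic $f_k$ gives linear equalization with prior means and variances. The indicator function of a point gives one gradient evaluation, as in AMP.

The *capacity* $C_K(\rho)$ is the supremum of the rates $R$ for which codebooks with $|\mathcal C|\ge e^{MR}$ and $K$-round convex receivers achieve vanishing average error probability.

### C. CGMT

For least squares, CGMT relates a primary optimization (PO) problem to an auxiliary optimization (AO) problem. We use them in the form

$$\text{(PO):}\quad \hat u=\arg\min_{u\in\mathbb R^n}\Big\{\tfrac12\|Gu\|^2+f(u)\Big\}, \tag{3}$$

$$\text{(AO):}\quad \tilde u=\arg\min_{u\in\mathbb R^n}\Big\{\tfrac12\big(\sqrt m\,\|u\|-h^{\mathsf T}u\big)_+^2+f(u)\Big\}, \tag{4}$$

where $G\in\mathbb R^{m\times n}$ and $h\in\mathbb R^n$ have i.i.d. standard Gaussian entries. CGMT compares optimal values. It locates $\hat u$ in a set when leaving that set raises the value of (AO) by a margin [1], [5]. An arbitrary decoding region need not have such a margin.

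## III. Main Results

### A. Capacity of Convex Receivers

**Theorem III.1.** In the model of Section II, the following hold.

(i) For every $\rho>0$,

$$\tfrac12W(\rho/e)\le C_1(\rho)\le\tfrac12W(\rho). \tag{5}$$

(ii) There is an absolute constant $c_0$ such that, for all $K\ge1$ and all $\rho$ with $L_{K+1}\ge1$,

$$\Big|C_K(\rho)-\tfrac12\big(\log\rho-L_{K+1}-1\big)\Big|\le c_0\,\frac{L_{K+1}}{L_K}. \tag{6}$$

The lower bounds are approached with finite alphabets that do not depend on $M$, using least squares and successive cancellation.

*Proof:* See Appendix A. ∎

Since $L_{K+1}=\log L_K$, the right side of (6) vanishes as $\rho\to\infty$. For comparison, the Shannon capacity of (1) is at most $\frac12\log(1+\rho)$. It is at least $\frac12\log(\rho/e)$, by (23) below with $K\to\infty$. Hence $K$ rounds lose $\frac12L_{K+1}+O(1)$ nats per measurement.

### B. Strong Converse

Put $\Phi_0=0$, $\Phi_K(0)=0$, and

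$$\Phi_K(\rho)=\sup_{\rho=d_0\ge d_1\ge\dots\ge d_K>0}\ \sum_{k=1}^K\frac{d_k}{1+d_k}\log\frac{d_{k-1}}{d_k}. \tag{7}$$

This function is nondecreasing in $\rho$. With an absolute constant $c_1$ from Section IV-F, define

$$\bar C_K(\rho)=\frac12\sup_{T\ge0}\Big\{\min\big(\Phi_K(\rho),\,T+\Phi_{K-1}(\rho)\big)+\frac{c_1}{1+T}\Big\}. \tag{8}$$

**Theorem III.2.** Let $S$ be a random message independent of $(A,v)$, encoded as $x(S)\in\mathcal C$. Let $\mathcal D$ be a measurable set of acceptable pairs of a message and a decision. Assume that $\Pr((S,\hat s)\in\mathcal D)\le e^{-MR}$ for every fixed decision $\hat s$. Suppose that $R>\bar C_K(\rho)$, or that $K=1$ and $R>\frac12W(\rho)$. Then the decision $\hat S$ of every $K$-round convex receiver satisfies

$$\Pr\big((S,\hat S)\in\mathcal D\big)\le e^{-cM}\qquad(M\ge M_0).$$

The constants $c>0$ and $M_0$ do not depend on the message law, $\mathcal D$, the encoder, or the receiver.

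*Proof:* See Section IV. ∎

**Remark III.1.** By a union bound, the conclusion persists if the receiver is selected from $e^{o(M)}$ candidates with full knowledge of $(A,y)$. Data-driven tuning over such a family therefore cannot exceed these bounds.

### C. Required Number of Rounds

**Corollary III.1.** For every $\gamma>0$ there is $c(\gamma)$ such that $C_K(\rho)\ge\frac12\log(1+\rho)-\gamma$ implies $K\ge\log^*\rho-c(\gamma)$. Conversely, for $\rho\ge1$, a receiver with $\log^*\rho$ rounds comes within an absolute constant of $\frac12\log(1+\rho)$.

*Proof:* See Appendix B. ∎

### D. Quantization of a Continuous-Valued Vector

Let $S\sim\mathcal N(0,I_n)$ with $M/n\to B\in(0,\infty)$. A vector quantizer maps $S$ into a codebook as in (1). Let $D_K$ be the infimum of the $D$ for which some quantizers and $K$-round convex receivers achieve $\Pr(\|S-\hat S\|^2>nD)\to0$.

**Corollary III.2.** For fixed $K$ and $B$, as $\rho\to\infty$,

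$$D_K=(1+o(1))\Big(\frac{e\,L_K}{\rho}\Big)^{B}.$$

*Proof:* See Appendix B. ∎

Unrestricted decoding gives distortion of order $\rho^{-B}$. One convex program therefore costs a factor of order $(\log\rho)^B$, even with the best initial quantizer.

### E. Comparison of the Laws of (PO) and (AO)

**Theorem III.3.** Let $f$ be proper, lower semicontinuous, and strongly convex. For all $m,n\ge1$ and every Borel set $\mathcal B\subset\mathbb R^n$, the minimizers (3) and (4) satisfy

$$\Pr(\hat u\in\mathcal B)\le2\sqrt{\pi m}\,\Pr(\tilde u\in\mathcal B).$$

*Proof:* See Section IV-B. ∎

The constant depends neither on $n$ nor on the modulus of strong convexity.

## IV. Proof of Theorems III.2 and III.3

We first compute the laws of (PO) and (AO). This lets us replace each round by an observation of $x$ in fresh Gaussian noise. Convexity then yields good estimates of $x$ from noisier observations, and these estimates limit the information in the round.

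### A. (PO)

Call $f:\mathbb R^n\to\mathbb R$ *smooth* if it is $C^2$ and $\nabla^2f\succeq\eta I$ for some $\eta>0$. Let $f$ be smooth with $\nabla f(0)\ne0$. We allow the rows of $G$ in (3) to be i.i.d. $\mathcal N(0,C)$ with $C\succ0$. On the open set $\Omega=\{u:u^{\mathsf T}\nabla f(u)<0\}$, define

$$\beta=\sqrt{-u^{\mathsf T}\nabla f(u)},\quad g=-\frac{\nabla f(u)}{\beta},\quad \Lambda=\nabla^2f(u)+gg^{\mathsf T},\quad C_u=C-\frac{Cuu^{\mathsf T}C}{\|u\|_C^2}.$$

Note that $g^{\mathsf T}u=\beta$. Let $\omega$ be uniform on the unit sphere of $\mathbb R^m$. Given $\omega$, let $\tilde G$ map into $\omega^\perp$ and have $m-1$ i.i.d. $\mathcal N(0,C_u)$ rows in an orthonormal basis of $\omega^\perp$.

**Lemma IV.1.** The minimizer $\hat u$ lies in $\Omega$ almost surely. It has a density satisfying

$$p(u)\le2\sqrt{\pi m}\;\varphi_C\Big(\frac{\sqrt m\,Cu}{\|u\|_C}-g\Big)\,\frac{1}{2\beta^n}\det\Big(\Lambda+\frac{\sqrt m\,\beta}{\|u\|_C}C_u\Big). \tag{9}$$

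Given $\hat u=u$, the law of $G$ is that of $\omega g^{\mathsf T}+\tilde G$, reweighted by a factor $Z\ge0$ with $\mathrm E[Z\mid\omega]=1$ and $\mathrm E[Z^2\mid\omega]\le m^2$.

*Proof:* Stationarity gives $\hat u^{\mathsf T}\nabla f(\hat u)=-\|G\hat u\|^2$. If this vanishes, then $\hat u$ is the nonzero minimizer of $f$ and lies in $\ker G$. That event has probability zero.

Fix $u\ne0$, and put $\omega=Gu/\|Gu\|$ and $g'=G^{\mathsf T}\omega$. Gaussian conditioning gives $G=\omega g'^{\mathsf T}+\tilde G$, with $g'$ independent of $(\omega,\tilde G)$. The variable $\chi=g'^{\mathsf T}u/\|u\|_C$ has the chi distribution with $m$ degrees of freedom. The vector $g'-\chi Cu/\|u\|_C$ is independent of $\chi$ and has law $\mathcal N(0,C_u)$. Hence, on $\{\chi>0\}$, the density of $g'$ is

$$\kappa(\chi)\,\varphi_C\Big(\frac{\sqrt m\,Cu}{\|u\|_C}-g'\Big),\qquad \kappa(\chi)=\frac{\sqrt{2\pi}\,\chi^{m-1}e^{m/2-\chi\sqrt m}}{2^{m/2-1}\Gamma(m/2)}. \tag{10}$$

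Write $(m-1)_j$ for the falling factorial. From $t^i/i!\le e^t$ we get $(m-1)_j\le(m-1)!\,t^{j-m+1}e^t$. Take $t=\chi\sqrt m$, and use the duplication formula and $\Gamma(z+\frac12)\le\sqrt{2\pi}(z/e)^z$. This gives, for all $j\ge0$,

$$\frac{\kappa(\chi)(m-1)_j}{(\chi\sqrt m)^j}\le\sqrt{2m}\;\Gamma\Big(\frac{m+1}2\Big)\Big(\frac{2e}m\Big)^{m/2}\le2\sqrt{\pi m}. \tag{11}$$

Next, let $\lambda_i\ge0$ be the eigenvalues of $\Lambda^{-1/2}C_u\Lambda^{-1/2}$. Let $H$ be an $(m-1)\times n$ standard Gaussian matrix. Expansion in principal minors shows that $D=\det(\Lambda+\tilde G^{\mathsf T}\tilde G)$ is distributed as

$$\det\Lambda\sum_{I\subset\{1,\dots,n\}}\Big(\prod_{i\in I}\lambda_i\Big)D_I,\qquad D_I=\det(H_I^{\mathsf T}H_I).$$

Gram–Schmidt writes $D_I$ as a product of independent chi-squared variables, so $\mathrm ED_I=(m-1)_{|I|}$. For two sets $I,I'$ of size at most $m-1$, starting with their common columns gives

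$$\frac{\mathrm E[D_ID_{I'}]}{\mathrm ED_I\,\mathrm ED_{I'}}=\prod_{i=1}^{|I\cap I'|}\frac{m-i+2}{m-i}\le\frac{m(m+1)}2.$$

Thus $\mathrm ED^2\le m^2(\mathrm ED)^2$. Applying (11) term by term also gives

$$\kappa(\chi)\,\mathrm ED\le2\sqrt{\pi m}\,\det(\Lambda+\chi\sqrt m\,C_u). \tag{12}$$

For each $G$, the map $u\mapsto G^{\mathsf T}Gu+\nabla f(u)$ is a diffeomorphism of $\mathbb R^n$. Denote its inverse by $w\mapsto u_w$. Let $\Psi(u,G)$ be continuous with compact support in $\Omega\times\mathbb R^{m\times n}$. For a compactly supported mollifier $\psi$,

$$\int\psi(w)\Psi(u_w,G)\,dw=\int\psi\big(G^{\mathsf T}Gu+\nabla f(u)\big)\,\Psi(u,G)\det\big(G^{\mathsf T}G+\nabla^2f(u)\big)\,du.$$

We have $G^{\mathsf T}Gu=(g'^{\mathsf T}u)g'$. The map $g'\mapsto(g'^{\mathsf T}u)g'$ is a diffeomorphism of the half-space $\{g'^{\mathsf T}u>0\}$ with Jacobian $2(g'^{\mathsf T}u)^n$, and it sends $g$ to $-\nabla f(u)$. Take expectations and let $\psi$ shrink to the origin. By continuity of (10),

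$$\mathrm E\Psi(\hat u,G)=\int_\Omega\frac{\kappa(\chi)}{2\beta^n}\,\varphi_C\Big(\frac{\sqrt m\,Cu}{\|u\|_C}-g\Big)\,\mathrm E\big[\Psi(u,\omega g^{\mathsf T}+\tilde G)D\big]\,du,$$

where $\chi=\beta/\|u\|_C$. The lemma follows from (12) with $Z=D/\mathrm ED$. ∎

### B. (AO)

For $\mu>0$ and $z\in\mathbb R^n$, define

$$\mathcal T(\mu,z)=\arg\min_u\Big\{\tfrac12(\mu\|u\|-z^{\mathsf T}u)_+^2+f(u)\Big\}.$$

This vector is nonzero because $\nabla f(0)\neq0$. We write $I_u=I-\bar u\bar u^{\mathsf T}$.

**Lemma IV.2.** If $z\sim\mathcal N(z_0,I)$, then $\mathcal T(\mu,z)$ has on $\Omega$ the density

$$\varphi_I(\mu\bar u-g-z_0)\,\frac1{2\beta^n}\det\Big(\Lambda+\frac{\mu\beta}{\|u\|}I_u\Big). \tag{13}$$

*Proof:* For $u\in\Omega$, stationarity shows that $u=\mathcal T(\mu,z)$ if and only if $z=\mu\bar u-g(u)$. Differentiating $(g^{\mathsf T}u)g=-\nabla f(u)$ gives $(\beta I+gu^{\mathsf T})\,\partial g/\partial u=-\Lambda$. Since $u^{\mathsf T}I_u=0$,

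$$(\beta I+gu^{\mathsf T})\frac{\partial z}{\partial u}=\Lambda+\frac{\mu\beta}{\|u\|}I_u.$$

Finally, $\det(\beta I+gu^{\mathsf T})=2\beta^n$. ∎

*Proof of Theorem III.3:* For smooth $f$ with $\nabla f(0)\ne0$, compare (9) and (13) with $C=I$, $\mu=\sqrt m$, and $z_0=0$. If $\nabla f(0)=0$, both minimizers are zero. A general strongly convex $f$ is an epi-limit of smooth functions, and both minimizers then converge pointwise [20, Ch. 7]. The inequality passes to the limit for bounded continuous nonnegative test functions, and hence holds for Borel sets. ∎

The next lemma is the geometric use of convexity.

**Lemma IV.3.** Let $u=\mathcal T(\mu,z)\in\Omega$ and $u'=\mathcal T(\mu',z')$. Suppose that a unit vector $\bar v$ satisfies $\|(\mu\bar u-z)-(\mu'\bar v-z')\|\le\varepsilon$. Then

$$\angle(u',u)\le\angle(\bar v,u)+\pi\sqrt{\varepsilon/\mu'}.$$

*Proof:* Put $g=\mu\bar u-z$, $g'=\mu'\bar u'-z'$, $\beta=g^{\mathsf T}u>0$, and $\beta'=(g'^{\mathsf T}u')_+$. Then $\nabla f(u)=-\beta g$ and $\nabla f(u')=-\beta'g'$. Monotonicity of $\nabla f$ gives

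$$\beta^2+\beta'^2\le\beta\,g^{\mathsf T}u'+\beta'\,g'^{\mathsf T}u.$$

If $(g-g')^{\mathsf T}\bar u'$ and $(g'-g)^{\mathsf T}\bar u$ were both negative, the right side would be less than $2\beta\beta'$. So at least one of them is nonnegative.

Suppose that $\vartheta=\angle(u',u)-\angle(\bar v,u)>0$. The triangle inequality gives $(\bar v-\bar u')^{\mathsf T}\bar u'\le\cos\vartheta-1$. Also $(\bar u'-\bar v)^{\mathsf T}\bar u\le\cos\vartheta-1$, because $\cos t-\cos(t+\vartheta)\ge1-\cos\vartheta$ for $0\le t\le\pi-\vartheta$. Since $g-g'$ is within $\varepsilon$ of $\mu'(\bar v-\bar u')$, we obtain $\varepsilon\ge\mu'(1-\cos\vartheta)\ge\mu'\vartheta^2/\pi^2$. ∎

### C. Successive Rounds

From now on, $O(\cdot)$ and $o(\cdot)$ in this section refer to $M\to\infty$. They are uniform in the codeword, the history, and the receiver.

Put $G=\sqrt M\,[A,\,-y]$ and $u=(s,t)\in\mathbb R^N\times\mathbb R$. Given $x$, the rows of $G$ are i.i.d. $\mathcal N(0,\Sigma)$, where

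$$\|(s,t)\|_\Sigma^2=\|s-tx\|^2+Mt^2,\qquad \|(s,t)\|_{\Sigma^{-1}}^2=\|s\|^2+\frac{(x^{\mathsf T}s+t)^2}{M}. \tag{14}$$

Round $k$ minimizes $\frac12\|Gu\|^2+F_k(u)$, where $F_k(s,t)$ equals $Mf_k(s)$ if $t=1$ and $\infty$ otherwise. A *smooth receiver* instead chooses smooth functions $F_k$ on $\mathbb R^{N+1}$. It records the minimizer $u_k$ together with $Gu_k$ and $G^{\mathsf T}Gu_k$.

**Lemma IV.4.** For fixed $M$ and $N$, the success probability of a $K$-round convex receiver is a limit of success probabilities of $K$-round smooth receivers.

*Proof:* See Appendix C. ∎

We may thus assume that the receiver is smooth. Let $e_0=(0,1)$. Except when proving the bound $\frac12W(\rho)$, we also give the receiver $Ge_0$ and $G^{\mathsf T}Ge_0$ just after round 1. We call this the *query*. A *step* is a round or the query.

Before a step, let $\mathcal U$ be the span of the vectors used so far, namely the $u_j$ and, after the query, $e_0$. Put $\mathcal W=G\mathcal U$, $\mathcal E=\mathcal U^\perp$, and $m=M-\dim\mathcal W$. The history $\mathcal H$ determines $P_{\mathcal W}G$. The remainder $G'=P_{\mathcal W^\perp}G$ vanishes on $\mathcal U$, and we view it as a matrix with $m$ rows acting on $\mathcal E$. The $\mathcal E$-component of $u_k$ solves (PO) with the matrix $G'$ and the function

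$$f(u)=\min_{u'\in\mathcal U}\Big\{F_k(u+u')+\tfrac12\|P_{\mathcal W}G(u+u')\|^2\Big\},\qquad u\in\mathcal E.$$

This function is smooth and depends only on $\mathcal H$. If $\nabla f(0)=0$, the output of the round is determined by $\mathcal H$. We delete such rounds and append arbitrary rounds with $\nabla f(0)\ne0$.

Let $\mathcal G_{x,\mathcal H}$ be the law under which $P_{\mathcal W}G$ is as recorded and $G'$ has i.i.d. $\mathcal N(0,C)$ rows, where

$$\|u\|_C=\min_{u'\in\mathcal U}\|u+u'\|_\Sigma. \tag{15}$$

Initially, this is the true law of $G$. Suppose that a round is run with $G\sim\mathcal G_{x,\mathcal H}$. The new history $\mathcal H'$ is a function of $\mathcal H$ and of the pair $(u,\omega)$ in Lemma IV.1. By that lemma, the conditional law of $G$ is $\mathcal G_{x,\mathcal H'}$ reweighted by $Z$. For the query, $u=P_{\mathcal E}e_0$ is fixed, the new data are $\omega$ and $g=G'^{\mathsf T}\omega$, and there is no reweighting.

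Let $\Pr'$ describe the process in which $G$ is redrawn from $\mathcal G_{x,\mathcal H}$ before each step. Let $\mathcal B$ be the event that the decision is acceptable and that $\|g\|\le M^2$ at every step. The second condition fails under the true law with probability at most $e^{-M}$ for large $M$. Applying the Cauchy–Schwarz inequality to each $Z$, and then Jensen's inequality, gives

$$\Pr(\mathcal B)\le M^{2}\,{\Pr}'(\mathcal B)^{2^{-K}}. \tag{16}$$

It remains to show that $\Pr'(\mathcal B)$ is exponentially small.

### D. Reduction to Gaussian Observations

Fix a step. Let $\mathcal V\subset\mathbb R^N$ be the set of $s$-components of vectors in $\mathcal U$. Put

$$\mathcal E_0=\mathcal V^\perp\times\{0\},\qquad X=(P_{\mathcal V^\perp}x,0).$$

Let $e_1$ be the unit vector along $P_{\mathcal E}e_0$, or zero if $e_0\in\mathcal U$. Then $\mathcal E$ is the orthogonal sum of $\mathcal E_0$ and $\mathbb Re_1$.

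For the vector $u$ of the step, let $w=(w_s,w_t)$ minimize $\|w\|_\Sigma$ over $\bar u+\mathcal U$. Define

$$\mu=\frac{\sqrt m}{\|w\|_\Sigma},\qquad\nu=\mu w_t,\qquad\xi=e_1^{\mathsf T}(\mu\bar u-g). \tag{17}$$

By (15), $C^{-1}$ is the compression of $\Sigma^{-1}$ to $\mathcal E$. Hence (14) gives $\det C^{-1}\le\rho+2$ and $\|h\|_{C^{-1}}\ge\|P_{\mathcal E_0}h\|$. It also places the spectrum of $C$ in $[(\rho+2)^{-1},(\rho+2)M]$. In particular, $\mu$ is bounded away from zero and is $O(\sqrt M)$, and $|\nu|\le1$.

Since $C\bar u=\Sigma w$ has $s$-component $w_s-w_tx$, we have $P_{\mathcal E_0}(\mu C\bar u)=P_{\mathcal E_0}(\mu\bar u)-\nu X$. Therefore

$$\varphi_C(\mu C\bar u-g)\le\sqrt{\rho+2}\;\varphi_I(\mu\bar u-g-\nu X-\xi e_1). \tag{18}$$

Moreover, $h^{\mathsf T}C_uh\le\|I_uh\|_C^2$. This is at most $\|I_uh\|^2$ whenever $I_uh\in\mathcal E_0$, a condition of codimension at most one. By the min-max principle for generalized eigenvalues,

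$$\det(\Lambda+\gamma C_u)\le(\rho+2)M\det(\Lambda+\gamma I_u)\qquad(\gamma>0). \tag{19}$$

Combine (9), (13), (18), and (19). At the point $u$, the density of a round is at most $M^{O(1)}$ times that of $\mathcal T(\mu,z)$, where

$$z=\nu X+\xi e_1+h,\qquad h\sim\mathcal N(0,I_{\mathcal E}), \tag{20}$$

and the parameters are frozen at their values (17). For the query, (10), (11) with $j=0$, and (18) bound the density of $g$ in the same way by that of $\mu\bar u-z$.

Put $X_\pm=\operatorname{sgn}(\nu)X$ with $\operatorname{sgn}0=1$. Let $\alpha=\angle(u,X_\pm)$, with $\alpha=\pi/2$ if $X=0$. The *label* $\lambda(x,\mathcal H)$ of a complete history lists the following for every step:

- the numbers $\mu,\nu,\xi,\|X\|$, and $\alpha$;
- the coordinates of $P_{\mathcal V}x$ in the Gram–Schmidt basis of $\mathcal V$.

Each number is rounded to a nonzero multiple of $M^{-4}$, keeping its sign. When all $\|g\|\le M^2$, there are $M^{O(1)}$ labels, and rounding changes the densities above by bounded factors.

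For a fixed label $\lambda$, let $P_{x,\lambda}$ be the law of the history generated by (20), using the parameters in $\lambda$ and independent uniform vectors $\omega$. The process stops with a failure if a round has $u\notin\Omega$ or the query has $g^{\mathsf T}u\le0$. Multiplying the density bounds gives

$${\Pr}'(\mathcal B\mid S)\le M^{O(1)}\sum_\lambda P_{x,\lambda}\big(\mathcal B,\ \lambda(x,\mathcal H)=\lambda\big). \tag{21}$$

Under $P_{x,\lambda}$, the codeword enters only through the Gaussian observations (20).

### E. Information in Each Step

For a round, put $a=\mu\sin\alpha$ and $b=\mu\cos\alpha-|\nu|\|X\|$. These are the components of $\mu\bar u-\nu X$ perpendicular and parallel to $X_\pm$. Define its *cost* by

$$J=\int_0^{|\nu|\|X\|}\frac{a^2}{a^2+(r+b)_+^2}\,2r\,dr, \tag{22}$$

where the fraction is $1$ if $r+b\le0$. The cost of the query is $J=\nu^2\|X\|^2$.

**Lemma IV.5.** Fix $\eta>0$. There are $c>0$ and, for each label $\lambda$, a law $Q_\lambda$ not depending on $x$, with the following property. Let $\mathcal F$ be a set of histories on which $\lambda(x,\mathcal H)=\lambda$ and the total cost is at most $2MI_0$. Then, for large $M$,

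$$P_{x,\lambda}(\mathcal F)\le e^{M(I_0+\eta)}Q_\lambda(\mathcal F)+e^{-cM}.$$

*Proof:* All parameters used to construct estimates are read from $\lambda$. For each step, take an independent process $Y_\tau=\tau x+B_\tau$ on $0\le\tau\le\nu^2$, where $B_\tau$ is a Brownian motion in $\mathbb R^N$. With an independent standard Gaussian scalar $h_0$, put

$$z_\tau=\operatorname{sgn}(\nu)\frac{P_{\mathcal E_0}(Y_\tau,0)}{\sqrt\tau}+(\xi+h_0)e_1=\sqrt\tau X_\pm+\xi e_1+h_\tau.$$

Each $h_\tau$ is standard Gaussian in $\mathcal E$, and $z_{\nu^2}$ realizes (20).

Fix a small $\delta>0$, and divide $[0,\nu^2]$ into $\lceil1/\delta\rceil$ equal intervals. At each left endpoint $\tau$ we form an estimate $\check x_\tau$. In the query, it is the value of $P_{\mathcal V}x$ recorded in $\lambda$. In a round, we use the same value if $\tau=0$ or $\sqrt\tau\|X\|+b<\sqrt{\delta M}$. Otherwise, define $\mu'$ and $\alpha'$ by

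$$\mu'(\cos\alpha',\sin\alpha')=(\sqrt\tau\|X\|+b,\ a).$$

Compute $u'=\mathcal T(\mu',z_\tau)$, and add the $s$-component of $\operatorname{sgn}(\nu)\|X\|\cos\alpha'\,\bar u'$ to the estimate.

To bound the error, condition on the earlier steps. Let $\mathcal A$ be the set of vectors $h$ in (20) for which $u\in\Omega$ and the entries of the label for this round agree with $\lambda$. If $\mathcal A$ has Gaussian measure below $e^{-\delta^2M/8}$, these histories contribute at most $e^{-\delta^2M/8}$ to $P_{x,\lambda}(\mathcal F)$. Otherwise, Gaussian isoperimetry [21] shows that each $h_\tau$ is within $\delta\sqrt M$ of $\mathcal A$, except with probability $e^{-\delta^2M/8}$.

Take such a nearby $h\in\mathcal A$, with corresponding $z$ and $u$. Put

$$v'=\mu\bar u-(|\nu|-\sqrt\tau)X_\pm.$$

Then $(\mu\bar u-z)-(v'-z_\tau)=h_\tau-h$. Also $\|v'\|=\mu'+o(1)$ and $\angle(v',X_\pm)=\alpha'+o(1)$. Since $u$ is a nonnegative combination of $v'$ and $X_\pm$,

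$$\angle(v',X_\pm)=\angle(v',u)+\angle(u,X_\pm).$$

Lemma IV.3 and $\mu'\ge\sqrt{\delta M}$ now give $\angle(u',X_\pm)\le\alpha'+\pi\delta^{1/4}+o(1)$. Hence

$$\|x-\check x_\tau\|^2\le\|X\|^2\sin^2\alpha'+O(\delta^{1/4}M).$$

At the remaining endpoints, the squared error is $\|X\|^2+o(1)$. The main terms of these bounds are nonincreasing in $\tau$. Substituting $r=\sqrt\tau\|X\|$, their left Riemann sum is at most $J+O(\sqrt\delta M)$.

Hold each estimate constant on its interval. Outside an event of exponentially small probability, we obtain on $\mathcal F$

$$\sum_{\text{steps}}\int\|x-\check x_\tau\|^2\,d\tau\le2MI_0+O(\delta^{1/4}M).$$

The estimates are causal and use $x$ only through the observations and the fixed label. Define $Q_\lambda$ by the same construction, with the drift $x$ of $Y_\tau$ replaced by $\check x_\tau$. On the underlying paths, the log-likelihood ratio is

$$\sum_{\text{steps}}\Big(\frac12\int\|x-\check x_\tau\|^2d\tau+\int(x-\check x_\tau)^{\mathsf T}dB_\tau\Big).$$

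The stochastic integral has quadratic variation $O(M)$, so it exceeds $\eta M/2$ with exponentially small probability. Choosing $\delta$ small proves the lemma. ∎

### F. Evaluation of the Costs

*1) Rounds $k\ge2$:* Here $\mathcal E=\mathcal E_0$, and (14) gives

$$C=I-\frac{XX^{\mathsf T}}{\|X\|^2+M},\qquad w_t=\frac{\bar u^{\mathsf T}X}{\|X\|^2+M}.$$

Put $d_{k-1}=\|X\|^2/M$. Its value after the round is $d_k=d_{k-1}\sin^2\alpha$. With $\theta_k=d_k/(1+d_k)$, we find

$$\mu^2=m\frac{1+d_{k-1}}{1+d_k},\qquad a^2=m\frac{\theta_k}{\theta_{k-1}},\qquad|\nu|\|X\|=\theta_{k-1}\,\mu\cos\alpha.$$

Thus $b\ge0$, and $r\le\theta_{k-1}(r+b)$ throughout (22). Integration gives

$$J\le\theta_{k-1}\,a^2\log\frac{\mu^2}{a^2}\le M\theta_k\log\frac{d_{k-1}}{d_k}.$$

If $d_k=0$, the cost is zero. So these rounds cost at most $M\Phi_{K-1}(d_1)$ in total.

*2) Round 1:* Here $X=(x,0)$ and $w=\bar u=(s,t)$. We may assume $x\neq0$, since otherwise all costs vanish. Put $\zeta=(\mu\bar u-\nu X)/\sqrt M$. By (14) and (17),

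$$\|\zeta\|^2=\frac{a^2+b^2}M=1-\nu^2+\frac{\nu^2}M\le1.$$

By the Cauchy–Schwarz inequality, the fraction in (22) is at most $(a^2+b^2)/r^2$. Hence the cost $J_1$ satisfies

$$\frac{J_1}M\le\int_0^{\nu^2}\min\Big(\rho,\frac{1-\nu^2}\tau\Big)d\tau+o(1).$$

Write $\nu^2=1/(1+d)$. For $d\le\rho$, the integral equals $\frac d{1+d}\log(e\rho/d)$, whose maximum over $d$ is $W(\rho)$. For $d>\rho$, it is below its value at $d=\rho$. Therefore $J_1\le M(W(\rho)+o(1))$.

*3) Round 1 together with the query:* We need a sharper bound to obtain the constant in (6). Keep the notation of round 1, and put

$$\ell=\log\frac1{\sin^2\alpha},\qquad d'=\frac{\|x\|^2\sin^2\alpha}M,\qquad T=\frac{d'}{1+d'}\,\ell.$$

Substituting $r'=r+b$ in (22) gives

$$J_1\le b^2+a^2\ell+\pi a|b|.$$

Let $X_*$ and $\nu_*$ belong to the query. Then $\|X_*\|$ is the distance from $x$ to the line $\mathbb Rs$, so $d_1=\|X_*\|^2/M\le d'$. The vectors $w$ of round 1 and of the query form a $\Sigma$-orthogonal basis of $\operatorname{span}(u_1,e_0)$. Consequently,

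$$\nu^2+\nu_*^2\le\max_{w\in\operatorname{span}(u_1,e_0)}\frac{Mw_t^2}{\|w\|_\Sigma^2}=\frac M{\|X_*\|^2+M}.$$

Using $M(1-\nu^2)=\|\mu s-\nu x\|^2$, we bound the cost of the query by

$$J_*\le M-\nu^2(\|X_*\|^2+M)=\big(\bar s^{\mathsf T}(\mu s-\nu x)\big)^2\le(|b|+a\sin\alpha)^2.$$

Let $p$ be the component of $\zeta$ along $\bar u$, and let $q$ be the norm of the remainder. Then $q^2=\nu^2d'$. The formula for $\|\zeta\|^2$ gives

$$q^2=\frac{d'}{1+d'}\Big(1-p^2+\frac{\nu^2}M\Big).$$

The directions of $u$ and $X_\pm$ differ by the angle $\alpha$. Hence $a/\sqrt M\le q+\sin\alpha$ and $|b|/\sqrt M\le|p|+\sin\alpha$. Also $\sin\alpha=e^{-\ell/2}$, $T\le\ell$, and $T\le\Phi_1(\rho)$. For absolute constants $c_2$ and $c_1$, it follows that

$$\frac{J_1+J_*}M\le T(1-p^2)+c_2|p|+c_2(1+\ell)e^{-\ell/2}+o(1)\le T+\frac{c_1}{1+T}+o(1).$$

The last step maximizes over $|p|\le1$.

By (7), $T+\Phi_{K-1}(d_1)\le T+\Phi_{K-1}(d')$ is at most both $\Phi_K(\rho)$ and $T+\Phi_{K-1}(\rho)$. So the total cost is at most $2M(\bar C_K(\rho)+o(1))$.

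*4) Conclusion of the proof:* Choose $I_0$ strictly between the applicable bound, $\bar C_K(\rho)$ or $\frac12W(\rho)$, and $R$. Choose $\eta<R-I_0$. Apply Lemma IV.5 to each term of (21), and average over $S$. Under $Q_\lambda$ the decision is independent of $S$, so it is acceptable with probability at most $e^{-MR}$. Therefore

$${\Pr}'(\mathcal B)\le M^{O(1)}\big(e^{-M(R-I_0-\eta)}+e^{-cM}\big).$$

Together with (16), this proves Theorem III.2. ∎

## V. Numerical Evaluation

The table evaluates the closed-form bounds, in nats per measurement. They hold for every $\Delta\le1$.

| SNR | $C_1\ge\frac12W(\rho/e)$ | $C_1\le\frac12W(\rho)$ | Shannon $\ge\frac12\log(\rho/e)$ | Shannon $\le\frac12\log(1+\rho)$ |
|---|---|---|---|---|
| 20 dB | 1.32 | 1.69 | 1.80 | 2.31 |
| 40 dB | 3.18 | 3.62 | 4.11 | 4.61 |
| 60 dB | 5.23 | 5.69 | 6.41 | 6.91 |

We have $W(\rho)<\log(\rho/e)$ exactly when $\rho>e^{e+1}$. Above 16.2 dB, therefore, no single convex program reaches the Shannon capacity. At 60 dB, formula (23) below with $(\epsilon_1,\epsilon_2)=(0.02,0.25)$ gives $5.81$ nats. Two rounds of least squares then outperform one round with any convex regularizer and any codebook.

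## VI. Conclusion

We have determined the high-SNR capacity of $K$-round convex reconstruction in square and underdetermined Gaussian systems. The loss relative to unrestricted decoding is an iterated logarithm of the SNR, and each further round adds one logarithm. The same law gives the best distortion for a vector-quantized Gaussian source. Theorem III.3 may also be useful elsewhere, since it transfers arbitrary rare events from (AO) to (PO).

The exact capacity at finite SNR remains open, and for one round (5) leaves a factor $e$ in the SNR. Our analysis is restricted to the squared loss, real Gaussian matrices, and coding over one large block. It does not cover regularizers designed with full knowledge of $A$.

## Appendix A: Proof of Theorem III.1

*1) Achievability:* Choose $0<\epsilon_1<\dots<\epsilon_K<\epsilon_{K+1}=1$, and let $n_k=\lfloor(1-\epsilon_k)M\rfloor$. Use only the first $n_1$ coordinates, with power $\rho/(1-\epsilon_1)$ per coordinate. Layer $k$ occupies the coordinates $n_{k+1}+1,\dots,n_k$ and has its own code.

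In round $k$, let $f_k$ be the indicator function that fixes all coordinates beyond $n_k$ to their known or decoded values. Suppose that these values are correct. The error on the first $n_k$ coordinates is then $(A_k^{\mathsf T}A_k)^{-1}A_k^{\mathsf T}v$, where $A_k$ consists of the first $n_k$ columns.

This error is rotationally invariant and independent of the messages. Its squared norm is distributed as $M\chi^2_{n_k}/\chi^2_{M-n_k+1}$. Hence it can be written as $\sigma h$, with $h$ standard Gaussian and $\sigma^2\to1/\epsilon_k$ in probability.

For layer $k$, take a finite-alphabet code close to the capacity of the Gaussian channel with noise variance slightly above $1/\epsilon_k$ [22]. Decode to the nearest codeword. The decoding regions are convex and contain their codewords, so shrinking the noise cannot create an error. A union bound over the layers gives

$$C_K(\rho)\ge\frac12\sum_{k=1}^K(\epsilon_{k+1}-\epsilon_k)\log\Big(1+\frac{\rho\,\epsilon_k}{1-\epsilon_1}\Big). \tag{23}$$

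For $K=1$ and $\epsilon_1=1/(1+d)$, the right side is at least $\frac d{2(1+d)}\log(\rho/d)$. Its maximum is $\frac12W(\rho/e)$. With Theorem III.2, this proves (i).

For (ii), take $\epsilon_k=1/(L_kL_{k+1})$ for $k<K$, and $\epsilon_K=1/L_K$. By (23),

$$2C_K\ge(1-\epsilon_1)L_1-\sum_{k=1}^K\epsilon_{k+1}\log\frac1{\epsilon_k}.$$

For $K=1$, this equals $L_1-1-L_2$. For $K\ge2$, we have $\epsilon_1L_1=1/L_2$, and the terms with $k\le K-2$ are at most $2/L_{k+2}$. The last two terms are $1+L_{K+1}/L_K$ and $L_{K+1}$. Since $L_{j-1}\ge2L_j$, the lower bound in (6) follows, uniformly in $K$.

*2) Converse:* Theorem III.2 with a uniform message gives $C_K\le\bar C_K$. In the rest of this appendix, implied constants are absolute. We first show that

$$\Phi_K(\rho)\le\log\rho-L_{K+1}-1+O(L_{K+1}/L_K). \tag{24}$$

For a sequence in (7), put $w_k=1+d_k$. The difference between $\log(1+\rho)$ and the sum in (7) is

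$$E=\log w_K+\sum_{k=1}^K\gamma_k,\qquad\gamma_k=\int_{w_k}^{w_{k-1}}\frac{w-w_k}{w\,w_k\,(w-1)}\,dw\ \ge\ \frac{\big(\log(w_{k-1}/w_k)-1\big)_+}{w_k}.$$

Since $E\ge0$, (24) is immediate when $L_K$ is bounded. We may therefore assume that $L_K$ is large and that $E\le L_{K+1}+1$. Put $\Theta=2L_{K+1}+4$. Then

$$\log w_{k-1}\le\gamma_kw_k+1+\log w_k\le\Theta w_k/2.$$

Starting from $w_0\ge L_0$, induction gives $w_k\ge L_k/\Theta$ for $k\le K$, because $L_k\ge2\log\Theta$. Hence $\log w_{K-1}\ge L_K-\log\Theta$. Using $\log w_K\le E$, we get

$$E\ge\log w_K+\frac{L_K-2\Theta}{w_K}\ge1+\log(L_K-2\Theta).$$

This proves (24).

We also have $\Phi_{K-1}(\rho)\le\log\rho-L_K+O(1)$. This follows from (24) for $K\ge2$ and is trivial for $K=1$. Now consider the expression in braces in (8). If $T\ge L_K/2$, it is at most $\Phi_K(\rho)+2c_1/L_K$. If $T<L_K/2$, it is at most $\log\rho-L_K/2+O(1)$. Both are bounded by the right side of (24), with a larger constant. So $\bar C_K$, and hence $C_K$, satisfies the upper bound in (6). ∎

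## Appendix B: Proofs of Corollaries III.1 and III.2

Suppose that $C_K\ge\frac12\log(1+\rho)-\gamma$ and $\log^*\rho>K+1$. Then (6) gives $L_{K+1}\le2\gamma+2c_0$. Hence $\log^*\rho\le K+1+\log^*(2\gamma+2c_0)$. Conversely, take the largest $K\ge1$ with $L_{K+1}\ge1$. Then $K<\log^*\rho$ and $L_{K+1}<e$, so (6) gives a bounded gap. If no such $K$ exists, then $\rho<e^e$ and the gap is bounded trivially. This proves Corollary III.1.

For Corollary III.2, concatenate a Gaussian rate-distortion code [22] with a channel code expurgated to have small maximal error. This gives $D_K\le e^{-2BC_K}$.

For the converse, call $(S,\hat s)$ acceptable if $\|S-\hat s\|^2\le nD$ and $\|S\|^2\ge n(1-\delta)$. The second condition holds with probability tending to one. A ball of radius $\sqrt{nD}$ has volume at most $(2\pi eD)^{n/2}$. So a fixed $\hat s$ is acceptable with probability at most $(De^\delta)^{n/2}$. Theorem III.2 and $\delta\to0$ give $D_K\ge e^{-2B\bar C_K}$. By Appendix A, both $C_K$ and $\bar C_K$ equal $\frac12\log(\rho/(eL_K))+o(1)$ as $\rho\to\infty$. ∎

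## Appendix C: Proof of Lemma IV.4

We use three standard facts.

1. If $\eta\|u\|^2$ is added to a closed convex problem that has a minimizer, its solution tends to the minimizer of least norm as $\eta\to0$.
2. For fixed $\eta>0$, this solution is continuous in $F_k$ under epi-convergence. The proper closed convex functions form a separable metric space under epi-convergence, in which the finite $C^2$ convex functions are dense [20, Ch. 7].
3. A Borel function of a random vector, with values in a separable metric space, is a limit in probability of finitely valued functions that are locally constant at almost every value of the vector. Their values can be taken in any dense subset.

Suppose that there are smooth receivers whose first $k-1$ outputs converge in probability to those of the given receiver. By the three facts, there are finitely valued, almost everywhere locally constant rules that choose a smooth $F_k$ from the original earlier outputs, and whose $k$th outputs converge in probability to the original one. Each such rule makes the same choice from the approximate earlier outputs with probability tending to one. A diagonal argument completes the induction on $k$.

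Finally, apply the third fact to the finitely valued decision. The approximating decisions then agree with the original one with probability tending to one. ∎

## References

[1] R. Hayakawa and K. Hayashi, "Asymptotic performance of discrete-valued vector reconstruction via box-constrained optimization with sum of ℓ₁ regularizers," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[2] P. H. Tan, L. K. Rasmussen, and T. J. Lim, "Constrained maximum-likelihood detection in CDMA," *IEEE Trans. Commun.*, vol. 49, no. 1, 2001.

[3] M. Nagahara, "Discrete signal reconstruction by sum of absolute values," *IEEE Signal Process. Lett.*, vol. 22, no. 10, 2015.

[4] R. Hayakawa and K. Hayashi, "Convex optimization-based signal detection for massive overloaded MIMO systems," *IEEE Trans. Wireless Commun.*, vol. 16, no. 11, 2017.

[5] C. Thrampoulidis, S. Oymak, and B. Hassibi, "Regularized linear regression: A precise analysis of the estimation error," in *Proc. COLT*, 2015.

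[6] C. Thrampoulidis, W. Xu, and B. Hassibi, "Symbol error rate performance of box-relaxation decoders in massive MIMO," *IEEE Trans. Signal Process.*, vol. 66, no. 13, 2018.

[7] L. Miolane and A. Montanari, "The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning," *Ann. Statist.*, vol. 49, no. 4, 2021.

[8] M. Celentano and A. Montanari, "Fundamental barriers to high-dimensional regression with convex penalties," *Ann. Statist.*, vol. 50, no. 1, 2022.

[9] B. Tan, A. Yang, and C. Rush, "Spectral dependence of convex regularization: Fundamental limits under right-rotationally invariant designs," arXiv:2608.07432, 2026.

[10] M. Celentano, A. Montanari, and Y. Wu, "The estimation error of general first order methods," in *Proc. COLT*, 2020.

[11] M. Celentano, C. Cheng, A. Pananjady, and K. A. Verchand, "State evolution beyond first-order methods I: Rigorous predictions and finite-sample guarantees," preprint, 2025.

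[12] S. Verdú and S. Shamai, "Spectral efficiency of CDMA with random spreading," *IEEE Trans. Inf. Theory*, vol. 45, no. 2, 1999.

[13] M. K. Varanasi and T. Guess, "Optimum decision feedback multiuser equalization with successive decoding achieves the total capacity of the Gaussian multiple-access channel," in *Proc. Asilomar Conf.*, 1997.

[14] G. Caire, S. Guemghar, A. Roumy, and S. Verdú, "Maximizing the spectral efficiency of coded CDMA under successive decoding," *IEEE Trans. Inf. Theory*, vol. 50, no. 1, 2004.

[15] L. Liu, C. Liang, J. Ma, and L. Ping, "Capacity optimality of AMP in coded systems," *IEEE Trans. Inf. Theory*, vol. 67, no. 7, 2021.

[16] K. Asgari, A. Montanari, and B. Saeed, "Local minima of the empirical risk in high dimension: General theorems and convex examples," preprint, 2025.

[17] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Commun. Math. Phys.*, vol. 325, 2014.

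[18] T. E. Duncan, "On the calculation of mutual information," *SIAM J. Appl. Math.*, vol. 19, no. 1, 1970.

[19] S. Oymak and B. Hassibi, "Sharp MSE bounds for proximal denoising," *Found. Comput. Math.*, vol. 16, 2016.

[20] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Springer, 1998.

[21] M. Ledoux, *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

[22] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.
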